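# Exact order of the tracking region of unsaturated extended-observer control for nonlinear uncertain systems

Claude

*Autonomous unpublished manuscript*

*Abstract:* Output tracking with a high-gain extended observer and an unsaturated controller is studied for an $n$th-order system with known constant input gain. The uncertainty is continuous and bounded by a sum of powers of the states. The observer poles are real and of order $1/\varepsilon$, and the feedback poles are fixed. For the sliding mode controller of Wang, Chen and Yuan, and for the usual linear controller, the largest ball of initial states from which tracking is guaranteed has radius of exact order $\varepsilon^{-\gamma}$, with $\gamma$ explicit. This gives a necessary and sufficient growth condition for semi-global tracking over the uncertainty class. Part of the condition comes from a delayed escape, in which the state survives the observer peaking and blows up after a time of order one. For the design of Wang, Chen and Yuan with $n\ge4$, arbitrary initial estimates and $|f|\le L(1+|\dot x|^q)$, the condition is $q<2+\sqrt3$.

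*Keywords:* nonlinear uncertain system, high-gain extended observer, peaking, tracking region, finite escape time

## 1. Introduction

An extended observer estimates the uncertainty of a system together with its state [2–4]. In [1], such an observer with real poles is applied to the tracking error. It is combined with an unsaturated sliding mode controller that cancels the observer's correction terms, and an ultimate error bound of order $\sqrt\varepsilon$ is stated. However, as in [5], the derivative of the uncertainty is assumed bounded along the solution. For a state-dependent uncertainty, this is an assumption on the closed loop itself. It leaves open which uncertainties the controller can handle, and from which initial states.

Several related results are known. In [6], stability is obtained for initial observer errors of order $\varepsilon$, and in [7] regions of attraction are estimated by a Popov–Lyapunov method. In [8], observer peaking is shown to be capable of destabilizing a nonlinear loop. Saturation prevents this [8,9], and a funnel design for linear plants is given in [10], but these methods change the controller. Vanishing stability regions under high gain were found in [11], and the balance between peaking and nonlinear growth was studied in [12]. The growth exponents $n/(j-1)$ are familiar from the obstructions to global output feedback in [13]. Sufficient conditions for semi-global stabilization by a different linear high-gain design are given in [14]. To our knowledge, matching inner and outer bounds on the tracking region of an unsaturated extended-observer loop have not been obtained.

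In this paper, the radius of that region is determined up to constant factors for the class $|f|\le L(1+\sum_j|x^{(j-1)}|^{q_j})$. In particular, the design of [1] with arbitrary initial estimates is semi-global over this class if and only if

$$w<n\quad\text{and}\quad(\bar q-1)(w-3)<2,$$

where $w=\max_j(j-1)q_j$ and $\bar q=\max\{1,q_1,\dots,q_{n-2}\}$. The first inequality is the one suggested by [8,13], and it excludes escape during the peaking. The second excludes a delayed escape. The same proof treats the linear controller of [3], and it shows how many extended states make the second inequality unnecessary.

## 2. Problem analysis

Consider the system

$$x^{(n)}=f(x_1,\dots,x_n,t)+bu,\qquad y=x,\tag{1}$$

where $n\ge2$, $x_j=x^{(j-1)}$, and $b\ne0$ is a known constant. Fix $L>0$ and $q_1,\dots,q_n\ge0$, and let $J=\{j:q_j>0\}$. An uncertainty $f$ and a reference $y_d$ form an *admissible pair* if $f$ is continuous, $y_d\in C^n$, and

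$$|f|\le L\Big(1+\sum_{j\in J}|x_j|^{q_j}\Big),\qquad |y_d^{(l)}|\le L\quad(0\le l\le n).\tag{2}$$

No derivative of $f$ is required. With $e_j=x_j-y_d^{(j-1)}$ and $F(t)=f(x_1(t),\dots,x_n(t),t)-y_d^{(n)}(t)$, the error system is

$$\dot e_j=e_{j+1}\quad(j<n),\qquad \dot e_n=F+bu.\tag{3}$$

Only $e_1$ is measured.

Below, $0<\varepsilon\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n$, $L$, the $q_j$ and the fixed design parameters. They do not depend on $\varepsilon$, the initial state or the admissible pair.

## 3. Analysis of extended observer

Let $k\ge1$ be the number of extended states, and let $N=n+k$. In [1], $k=1$; larger $k$ is the generalization of [4]. Take $\lambda_1,\dots,\lambda_N>0$, not necessarily distinct, and write

$$p(s)=\prod_{i=1}^N(s+\lambda_i)=\sum_{i=0}^Nh_is^{N-i},\qquad p_l(s)=\sum_{i=0}^lh_is^{l-i}.$$

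With $\hat e_{N+1}=0$, the observer is

$$\begin{aligned}\dot{\hat e}_i&=\hat e_{i+1}-h_i\varepsilon^{-i}(\hat e_1-e_1),\qquad 1\le i\le N,\ i\ne n,\\ \dot{\hat e}_n&=\hat e_{n+1}-h_n\varepsilon^{-n}(\hat e_1-e_1)+bu.\end{aligned}\tag{4}$$

Define $\delta_i=\hat e_i-e_i$ for $i\le n$, $\delta_{n+1}=\hat e_{n+1}-F$, and $z=[\delta_1,\dots,\delta_n,\hat e_{n+1},\dots,\hat e_N]^T$. Then

$$\dot z=Az-B_nF.\tag{5}$$

Here $B_i$ is the $i$th unit vector. The matrix $A$ has first column $[-h_i\varepsilon^{-i}]_{i=1}^N$, ones on the superdiagonal, and zeros elsewhere. Its value at $\varepsilon=1$ is denoted by $A_1$, and $A_1$ has characteristic polynomial $p$.

**Theorem 1:** The observer (4) has the following properties.

1) For $i\le n+1$, the transfer function from $F$ to $\delta_i$ is

$$-\varepsilon^{N+1-i}s^k\,p_{i-1}(\varepsilon s)/p(\varepsilon s).\tag{6}$$

2) For $0\le l<N$, the impulse response $g_l$ of $p_l/p$ is nonnegative.

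3) $A^{-1}B_i=B_{i+1}$ for $i<N$, and $A^{-1}B_N=O(\varepsilon)$. Also, $A=\varepsilon^{-1}S^{-1}A_1S$ with $S=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon^{N-1})$.

*Proof:* 1) For zero initial state, the rows of (5) give successively

$$z_i=\varepsilon^{1-i}p_{i-1}(\varepsilon s)z_1\quad(i\le n),\qquad z_i=\varepsilon^{1-i}p_{i-1}(\varepsilon s)z_1+s^{i-n-1}F\quad(i>n).$$

The last row says that $z_{N+1}=0$. Hence $z_1=-\varepsilon^Ns^kF/p(\varepsilon s)$, and (6) follows.

2) Let $\Pi_M=\prod_{i\le M}(s+\lambda_i)$, and let $p_{l,M}$ be the polynomial part of $\Pi_M/s^{M-l}$. Then $p_{0,M}=1$, $p_{M,M}=\Pi_M$, and

$$p_{l,M}=p_{l,M-1}+\lambda_Mp_{l-1,M-1}\qquad(0<l<M).$$

By induction, $p_l=p_{l,N}$ is a nonnegative combination of $\Pi_0,\dots,\Pi_l$. For $i<N$, the impulse response of $\Pi_i/p$ is a convolution of positive exponentials.

3) Multiplication by $A$ verifies $A^{-1}B_i=B_{i+1}$ and $A^{-1}B_N=-h_N^{-1}\sum_{i=1}^Nh_{i-1}\varepsilon^{N+1-i}B_i$. The last identity is checked entry by entry. $\blacksquare$

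## 4. Controller analysis

Fix a Hurwitz polynomial $a(s)=\sum_{i=1}^{\nu+1}a_is^{i-1}$ with $a_{\nu+1}=1$. All $a_i$ are then positive. The sliding mode controller of [1] has $\nu=n-1$, $U_0>0$ and

$$\sigma=\sum_{i=1}^na_i\hat e_i,\qquad bu=-U_0\,\mathrm{sign}\,\sigma-\sum_{i=1}^na_i\big(\hat e_{i+1}-h_i\varepsilon^{-i}\delta_1\big).\tag{7}$$

The linear controller has $\nu=n$ and

$$bu=-\sum_{i=1}^{n+1}a_i\hat e_i.\tag{8}$$

For (8), we put $\sigma\equiv0$.

For (7), solutions are understood in Filippov's sense. Since $\dot\sigma=-U_0\,\mathrm{sign}\,\sigma$, we have

$$\sigma(t)=\mathrm{sign}(\sigma(0))\max\{|\sigma(0)|-U_0t,0\}.$$

The switching term is therefore a piecewise constant signal determined by the initial state. Local solutions exist by Peano's theorem, and they can be continued while $F$ is bounded. They need not be unique, so "solution" means any maximal solution.

With $D=d/dt$, both controllers give

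$$a(D)e_1=\sigma-\sum_{i=1}^{\nu+1}a_i\delta_i.\tag{9}$$

Put $r=N-\nu$. Thus $r=k+1$ for (7), and $r=k$ for (8). Fix an integer $m\ge0$, and assume throughout that $r+m\le n$. Let $\mathcal B(R)$ be the set of initial states with

$$|e_j(0)|\le R\ \ (j\le n),\qquad|\hat e_i(0)|\le R\ \ (i\le N),\qquad\hat e_i(0)=e_i(0)\ \ (i\le m).$$

The setting of [1] is $r=2$, $m=0$. The choice $m=1$ describes an observer initialized at the measured error.

Define $\pi_j=\max\{j-1-m,0\}$, $d_j=\min\{r,n+1-j\}$, and

$$\begin{aligned}\gamma_1&=\min_{j:\,q_j>1}\Big(\frac{n+1-j}{q_j-1}-\pi_j\Big),&\gamma_2&=\min_{j\le n-r,\ q_j>1}\frac r{q_j-1},\\ \gamma_3&=\min_{j\in J}\Big(\frac{\gamma_2+r+1}{q_j}-\pi_j\Big),&\gamma&=\min\{\gamma_1,\gamma_2,\gamma_3\}.\end{aligned}\tag{10}$$

An empty minimum is $+\infty$. Thus $\gamma=+\infty$ exactly when all $q_j\le1$.

We need a standard type of blow-up estimate for Volterra inequalities; see [15] for the general theory.

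**Lemma 1:** Let $q>1$, $l\ge0$ and $\Delta,M,\kappa>0$ satisfy $\kappa M^{q-1}(\Delta/2)^{l+1}\ge(l+1)2^{(l+1)/(q-1)}$. Then no continuous function $\chi$ on $[t_1,t_1+\Delta]$ satisfies

$$\chi(t)\ge M+\kappa\int_{t_1}^t(t-s)^l|\chi(s)|^q\,ds\tag{11}$$

on the whole interval.

*Proof:* Let $M_i$ be the minimum of $\chi$ on $[t_1+(1-2^{-i})\Delta,\,t_1+\Delta]$. Then $M_0\ge M$ and $M_{i+1}\ge\kappa M_i^q(2^{-i-1}\Delta)^{l+1}/(l+1)$. Induction gives $M_i\ge2^{i(l+1)/(q-1)}M$, which contradicts $M_i\le\chi(t_1+\Delta)$. $\blacksquare$

**Theorem 2:** Consider (3) and (4) with controller (7) or (8), where $r+m\le n$. There are positive constants $c_0,\Lambda,C_0,t_0,\varepsilon_0$ such that the following conclusions hold for all $\varepsilon\le\varepsilon_0$.

1) For every admissible pair, every solution starting in $\mathcal B(c_0\varepsilon^{-\gamma})$ exists and is bounded on $[0,\infty)$, and

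$$\limsup_{t\to\infty}|e_j(t)|\le C_0\varepsilon^{d_j},\qquad j=1,\dots,n.\tag{12}$$

If $\gamma=+\infty$, this holds on $\mathcal B(R)$ for every $R$.

2) Let $\gamma<+\infty$, $f=L\sum_{j\in J}|x_j|^{q_j}$ and $y_d=0$. Then $\mathcal B(\Lambda\varepsilon^{-\gamma})$ contains an initial state from which every solution escapes to infinity at a time not exceeding $1$.

3) If $\gamma_3<\min\{\gamma_1,\gamma_2\}$, then for every admissible pair, all solutions starting in $\mathcal B(\Lambda\varepsilon^{-\gamma})$ exist on $[0,t_0]$. The escape time in 2) then lies in $[t_0,1]$, although the observer time constants are of order $\varepsilon$.

*Proof:* Throughout, $\varepsilon$ is sufficiently small. Choose $\mu>0$ such that all roots of $a$ and $p$ have real part less than $-2\mu$. With $F$ regarded as an input, we have

$$e_j=e_j^0+K_j*F,\tag{13}$$

where $e^0$ is the response for $F\equiv0$ from the same initial state. By (6) and (9), the Laplace transform of $K_j$ is

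$$\frac{s^{j+k-1}}{a(s)}\,\varepsilon^r\Gamma(\varepsilon s),\qquad\Gamma(s)=\sum_{i=1}^{\nu+1}a_i\varepsilon^{\nu+1-i}\frac{p_{i-1}(s)}{p(s)}.\tag{14}$$

*Step 1: the kernels.* We show that, for some $T_0\in(0,1]$ independent of $\varepsilon$,

$$|K_j(t)|\le C\big(\varepsilon^re^{-\mu t}+\varepsilon^{n-j}e^{-\mu t/\varepsilon}\big),\qquad t\ge0,\ j\le n,\tag{15}$$

$$K_j(t)\ge c\,t^{n-j},\qquad0\le t\le\varepsilon T_0,\ j\le n,\tag{16}$$

$$K_j(t)\ge c\,\varepsilon^rt^{n-j},\qquad0\le t\le T_0,\ j\le n-r.\tag{17}$$

Let $g$ be the impulse response of $\varepsilon^r\Gamma(\varepsilon s)$, which has relative degree $r$. Then $|g^{(l)}(t)|\le C\varepsilon^{r-1-l}e^{-2\mu t/\varepsilon}$ for $l\le r-1$. Let $\kappa_j$ be the impulse response of the strictly proper part of $s^{j+k-1}/a(s)$. It follows that $|\kappa_j*g|\le C\varepsilon^re^{-\mu t}$.

For $j\le n-r$ there is no polynomial part, so $K_j=\kappa_j*g$. For $j>n-r$, the polynomial part has degree $j-1-n+r\le r-1$, and it contributes at most $C\varepsilon^{n-j}e^{-\mu t/\varepsilon}$. This gives (15).

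The function $\tau\mapsto\varepsilon^{j-n}K_j(\varepsilon\tau)$ has transform $s^{j+k-1}\Gamma(s)/(\varepsilon^\nu a(s/\varepsilon))$. This is a ratio of monic polynomials with uniformly bounded coefficients and relative degree $n+1-j$. Hence the function equals $\tau^{n-j}(1+O(\tau))/(n-j)!$ on $[0,1]$, uniformly in $\varepsilon$. This gives (16).

For $j\le n-r$, we have $\kappa_j(t)\ge ct^{n-r-j}$ and $g_\nu(t)\ge ct^{r-1}$ on a fixed small interval $[0,T_0]$. By Theorem 1, part 2), $g(t)\ge\varepsilon^{r-1}g_\nu(t/\varepsilon)\ge0$ for all $t\ge0$. Therefore, for $t\le T_0$,

$$K_j(t)\ge c\,t^{n-r-j}\int_0^{t/2}g\ \ge\ c\,\varepsilon^rt^{n-r-j}\int_0^{t/2}g_\nu\ \ge\ c\,\varepsilon^rt^{n-j}.$$

*Step 2: the free response.* Let the initial state lie in $\mathcal B(R)$. Put $\mathbf a=\sum_{i=1}^{\nu+1}a_iB_i$ and

$$\phi_j(t)=-\mathbf a^TA^{j-1}a(A)^{-1}e^{At}z(0),\qquad v=e_1^0-\phi_1.$$

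By Theorem 1, part 3), $A^{-1}$ tends to a nilpotent matrix as $\varepsilon\to0$. Thus $A^{-\nu}a(A)$ tends to a unipotent matrix. So $a(A)$ is invertible, and $A^{j-1}a(A)^{-1}$ is uniformly bounded for $j\le\nu$.

From (9), $a(D)v=\sigma$. The initial data of $v$ are $O(R)$ by the bound just obtained. Also, $|\sigma|\le CR$, and $\sigma$ vanishes after a finite time. Hence

$$e_j^0=\phi_j+v^{(j-1)},\qquad|v^{(l)}(t)|\le CR,\qquad\lim_{t\to\infty}v^{(l)}(t)=0\quad(0\le l\le\nu).\tag{18}$$

Next, $\varepsilon^\nu\mathbf a^TS^{-1}=B_{\nu+1}^T+O(\varepsilon)$ and $\varepsilon^\nu a(A_1/\varepsilon)=A_1^\nu+O(\varepsilon)$. Therefore

$$\phi_j(\varepsilon\tau)=-\varepsilon^{1-j}\big(B_{\nu+1}^TA_1^{j-1-\nu}+O(\varepsilon)\big)e^{A_1\tau}Sz(0).$$

Since $\|Sz(0)\|\le CR\varepsilon^m$, we get

$$|\phi_j(t)|\le CR\varepsilon^{-\pi_j}e^{-\mu t/\varepsilon}.\tag{19}$$

To see that this peak is attained, consider the two initial states

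$$\hat e(0)=0,\qquad e_{m+1}(0)=\pm R,\qquad e_i(0)=0\quad(i\ne m+1).\tag{20}$$

Put $\psi(\tau)=B_{\nu+1}^TA_1^{-\nu}e^{A_1\tau}B_{m+1}$. We have $m\le n-r\le\nu-1$, so Theorem 1, part 3) gives $\psi^{(m)}(0)=1$. For $j\ge m+1$ and $0\le\tau\le1$,

$$e_j^0(\varepsilon\tau)=\pm R\varepsilon^{-\pi_j}\big(\psi^{(j-1)}(\tau)+O(\varepsilon)\big).$$

Indeed, $\phi_j$ has this form. For $j\ge m+2$, the term $v^{(j-1)}$ is absorbed in the remainder by (18). For $j=m+1$, it is absorbed because $v^{(m)}(0)=\pm R-\phi_{m+1}(0)=O(\varepsilon R)$ and $|v^{(m+1)}|\le CR$.

The function $\psi$ is analytic, is not identically zero, and tends to zero at infinity. So none of its derivatives vanishes identically on an interval. Hence, for each $j\ge m+1$, there are a fixed closed interval $I_j\subset[0,T_0]$ of positive length and a choice of sign in (20) such that

$$e_j^0(\varepsilon\tau)\ge cR\varepsilon^{-\pi_j},\qquad\tau\in I_j.\tag{21}$$

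*Step 3: a bound for the nonlinear loop.* Fix a horizon $T\in[\varepsilon,1]\cup\{\infty\}$ and put $\vartheta=\min\{T,1\}$. Define

$$P=\max_{j\in J}(R\varepsilon^{-\pi_j})^{q_j},\qquad X=\varepsilon^r+R+\varepsilon^{r+1}P,\qquad E(t)=e^{-\theta t/\varepsilon}.$$

Here $P=0$ if $J$ is empty, and $\theta>0$ is fixed with $\theta\le\mu/2$ and $\theta\le\mu q_j$ for $j\in J$. Let $\xi_j=e_j-\phi_j=v^{(j-1)}+K_j*F$. From (2) and (19),

$$|F|\le C_1\Big(1+PE+\sum_{j=1}^n|\xi_j|^{\max\{q_j,1\}}\Big).\tag{22}$$

Put $\ell_j=\vartheta\varepsilon^r$ for $j\le n-r$, and $\ell_j=\varepsilon^{n+1-j}$ for $j>n-r$. In both cases, $\ell_j=\max\{\vartheta\varepsilon^r,\varepsilon^{n+1-j}\}$. Introduce the weights

$$W=\frac X{\vartheta\varepsilon^r}+PE,\qquad V_j=\frac{\ell_jX}{\vartheta\varepsilon^r}+\varepsilon^{n+1-j}PE.$$

Then $W\ge1+PE$ and $X\le V_j\le\ell_jW$. By (15), $|K_j|*E\le C(\varepsilon^{r+1}+\varepsilon^{n+1-j}E)$. Using also (18), we obtain, for $t\le T$,

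$$\int_0^t|K_j|\le C_2\ell_j,\qquad|v^{(j-1)}|+|K_j|*W\le C_2V_j.\tag{23}$$

The constants $C_1$ and $C_2$ do not depend on $T$.

Set $\eta=1/(2nC_1C_2)$ and $C_3=4C_2(1+C_1)$. Suppose that $\varepsilon\le\eta$ and

$$\ell_j\big(C_3V_j(0)\big)^{q_j-1}\le\eta\quad\text{whenever }q_j>1.\tag{24}$$

Consider an interval $[0,t_1]$, with $t_1\le T$, on which the solution exists and $|\xi_j|\le C_3V_j(0)$ for all $j$. These inequalities are strict at $t=0$. On this interval,

$$|\xi_j|^{\max\{q_j,1\}}\le\eta|\xi_j|/\ell_j.$$

This follows from (24) if $q_j>1$, and from $\ell_j\le\varepsilon\le\eta$ otherwise.

Let $H=\max_{[0,t_1]}|F|/W$. Then (23) gives $|\xi_j|\le C_2(1+H)V_j$, and (22) gives $H\le C_1+(1+H)/2$. Thus $1+H\le2(1+C_1)$ and $|\xi_j|\le C_3V_j(0)/2$. By continuity, the assumed inequalities never become equalities. So $F$ stays bounded, and the solution exists and is bounded on the whole horizon.

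If $T=\infty$, let $F_\infty=\limsup_{t\to\infty}|F|$. By (18) and (23), $\limsup|\xi_j|\le C_2\ell_jF_\infty$. Then (22) gives $F_\infty\le C_1+F_\infty/2$. Since $\phi_j\to0$ and $\ell_j=\varepsilon^{d_j}$, (12) follows.

*Step 4: conclusions 1) and 3).* It remains to verify (24). If $\gamma=+\infty$, the condition is empty. Otherwise, write $R=\rho\varepsilon^{-\gamma}$ and suppose that

$$R\le\varepsilon^{-\min\{\gamma_1,\gamma_2\}}.\tag{25}$$

Then $P\le1+R\varepsilon^{m-n}$, as the following three cases show.

- If $q_i\le1$, then $(R\varepsilon^{-\pi_i})^{q_i}\le1+R\varepsilon^{-\pi_i}$, and $\pi_i\le n-m$.
- If $q_i>1$ and $i>m$, then $(R\varepsilon^{-\pi_i})^{q_i-1}\le\varepsilon^{-(n+1-i)}$, and $\pi_i+n+1-i=n-m$.
- If $q_i>1$ and $i\le m$, then $\pi_i=0$ and $i\le n-r$, so $R^{q_i-1}\le\varepsilon^{-r}\le\varepsilon^{m-n}$.

Consequently, $V_j(0)\le3(\varepsilon+R\varepsilon^{-\pi_j})/\vartheta$ for $j>n-r$. For such $j$, the left side of (24) is at most

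$$\big(3C_3(\varepsilon+\rho\varepsilon^{\gamma_1-\gamma})/\vartheta\big)^{q_j-1}.\tag{26}$$

If $j\le n-r$ and $q_j>1$, then $V_j(0)\le2X$ and $r\ge\gamma_2(q_j-1)$. Moreover, $\gamma\le\gamma_2$ and $q_i(\gamma+\pi_i)\le\gamma_2+r+1$ for all $i\in J$. So the left side of (24) is at most

$$\vartheta\big(2C_3\varepsilon^{\gamma_2}X\big)^{q_j-1}\le\vartheta\Big(2C_3\big(\varepsilon+\rho+\max_{i\in J}\rho^{q_i}\big)\Big)^{q_j-1}.\tag{27}$$

For 1), take $T=\infty$, and take $\rho=c_0\le1$ and $\varepsilon$ small. Then (25) holds, and (26) and (27) are at most $\eta$.

For 3), take $\rho=\Lambda$, the constant fixed in Step 5. Choose $T=t_0\le1$ so small that (27) is at most $\eta$ for all $\varepsilon\le1$. Since $\gamma<\min\{\gamma_1,\gamma_2\}$, for small $\varepsilon$ we have $\varepsilon\le t_0$, (25) holds, and (26) is at most $\eta$.

*Step 5: conclusion 2).* Now $F=L\sum_{j\in J}|e_j|^{q_j}\ge0$. Let $R=\Lambda\varepsilon^{-\gamma}$. In each case below, we choose an initial state and suppose that a solution from it exists on $[0,T_0]$. We reach a contradiction by taking $\Lambda$ large and then $\varepsilon$ small.

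*Case (a): $\gamma=\gamma_1$.* Let the minimum $\gamma_1$ be attained at $j$. If $j\le m$, then $j\le n-r$ and $\gamma_1=(n+1-j)/(q_j-1)>\gamma_2$, which is impossible. So (21) applies to one of the states (20). Let $\tau_1$ be the left endpoint of $I_j$. By (13) and (16), for $\tau\in I_j$,

$$e_j(\varepsilon\tau)\ge cR\varepsilon^{-\pi_j}+c\,\varepsilon^{n+1-j}\int_{\tau_1}^\tau(\tau-s)^{n-j}|e_j(\varepsilon s)|^{q_j}\,ds.$$

This is (11) with $\kappa M^{q_j-1}=c\Lambda^{q_j-1}$, contrary to Lemma 1.

*Case (b): $\gamma=\gamma_2$.* Let $\gamma_2$ be attained at $j\le n-r$. Take $e_j(0)=\hat e_j(0)=R$, with all other initial values zero. Then $z(0)=0$, so $\phi_j=0$. By (18), $e_j^0\ge R/2$ on a fixed interval $[0,T_1]\subset[0,T_0]$. On this interval, (17) gives

$$e_j(t)\ge R/2+c\,\varepsilon^r\int_0^t(t-s)^{n-j}|e_j(s)|^{q_j}\,ds.$$

Again $\kappa M^{q_j-1}=c\Lambda^{q_j-1}$, contrary to Lemma 1.

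*Case (c): $\gamma=\gamma_3<\min\{\gamma_1,\gamma_2\}$.* Here $\gamma_2$ is finite. Let $\gamma_3$ be attained at $i$, and let $\gamma_2$ be attained at $j\le n-r$. If $i\le m$, then $\pi_i=0$ and $(q_i-1)\gamma_2\le r$, which would give $\gamma_3>\gamma_2$. So $i\ge m+1$.

Take the state (20) for which (21) holds with index $i$. By (16), $e_i\ge e_i^0$ on $\varepsilon I_i$. Therefore

$$\int_0^{\varepsilon T_0}F\ \ge\ c\,\varepsilon(R\varepsilon^{-\pi_i})^{q_i}=c\Lambda^{q_i}\varepsilon^{-\gamma_2-r}.$$

Let $\varepsilon\le1/4$ and $t\in[T_0/2,T_0]$. By (17), $K_j(t-s)\ge c\varepsilon^r$ for $0\le s\le\varepsilon T_0$. By (18) and (19), $|e_j^0(t)|\le CR$. Hence

$$e_j(t)\ge c\Lambda^{q_i}\varepsilon^{-\gamma_2}-C\Lambda\varepsilon^{-\gamma_3}+c\,\varepsilon^r\int_{T_0/2}^t(t-s)^{n-j}|e_j(s)|^{q_j}\,ds.$$

Since $\gamma_3<\gamma_2$, the subtracted term is at most half of the first term for small $\varepsilon$. We obtain (11) with $\kappa M^{q_j-1}=c\Lambda^{q_i(q_j-1)}$, contrary to Lemma 1.

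In each case, the solution ceases to exist by time $T_0\le1$. So $F$, and hence the plant state, is unbounded. $\blacksquare$

The three exponents describe three ways to fail. The exponent $\gamma_1$ corresponds to escape on the time scale $\varepsilon$. The exponent $\gamma_2$ measures the largest slowly decaying state that the loop can withstand. Finally, $\gamma_3$ arises because the nonlinearity turns the peak into an impulse of size $\varepsilon P$. This impulse leaves behind a slow state of size $\varepsilon^{r+1}P$, which may exceed $\varepsilon^{-\gamma_2}$.

Call the design *semi-global* if, for each $R$ and all sufficiently small $\varepsilon$, every solution from $\mathcal B(R)$ is bounded and satisfies (12) for every admissible pair.

**Theorem 3:** In the setting of Theorem 2, put $w=\max_j\pi_jq_j$ and $\bar q=\max\{1,q_1,\dots,q_{n-r}\}$.

1) The design is semi-global if and only if

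$$w<n-m\qquad\text{and}\qquad(\bar q-1)(w-r-1)<r.\tag{28}$$

2) The first inequality implies the second for all exponents $q_j$ if and only if $r\ge n-m-1$.

3) Let $m=0$ and $n\ge r+2$. For the class $|f|\le L(1+|\dot x|^q)$, the design is semi-global if and only if

$$q<\tfrac12\big(r+2+\sqrt{r^2+4r}\big).\tag{29}$$

*Proof:* 1) By Theorem 2, the design is semi-global if $\gamma>0$. If $\gamma\le0$, the fixed set $\mathcal B(\Lambda)$ contains an escaping initial state for every small $\varepsilon$.

Now $\gamma_2>0$ always holds. The condition $\gamma_1>0$ says that $\pi_jq_j<n-m$ whenever $q_j>1$, and this inequality is automatic for $q_j\le1$. The condition $\gamma_3>0$ says that $w<\gamma_2+r+1$, where $\gamma_2=r/(\bar q-1)$. These two conditions are (28).

2) If $r\ge n-m-1$, then $w<n-m$ gives $w-r-1<0$. Otherwise, choose $q_n$ with $r+1<\pi_nq_n<n-m$, take $q_1$ large, and set the other exponents to zero. The first inequality then holds and the second fails.

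3) For $q\le1$, (28) holds. For $q>1$, we have $w=\bar q=q$, and the second inequality becomes $q^2-(r+2)q+1<0$. This is (29), and it implies $q<r+2\le n$. $\blacksquare$

Thus, for $m=0$ and $n\ge3$, the least number of extended states that gives the full range $(j-1)q_j<n$ is $n-2$ for controller (7), and $n-1$ for controller (8).

## 5. Examples

In these examples, $k=1$ and $m=0$.

*Example 1.* The system simulated in [1] is

$$\ddot x=\cos\frac{\pi x}{2}-x^{1/3}-4\dot x^{1/3}+u,\qquad y_d=2\sin t.$$

Its uncertainty is not differentiable, so it lies outside the hypotheses of [1]. It satisfies (2) with $q_1=q_2=1/3$, and hence $\gamma=+\infty$. For small $\varepsilon$, controller (7) gives ultimate errors $e_1=O(\varepsilon^2)$ and $e_2=O(\varepsilon)$ from every initial state.

The order $\varepsilon^2$ is the usual linear attenuation order of (14), and it cannot be improved over the class. Indeed, for $f=0$ and $y_d=\sin t$, the steady amplitude of $e_1$ is asymptotic to $\varepsilon^2h_{n-1}/(h_{n+1}|a(\mathrm i)|)$.

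*Example 2.* For the class $|f|\le L(1+|\dot x|^q)$, tracking is semi-global exactly when $q$ is strictly below the value in the table.

| Controller | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Sliding mode (7) | $2$ | $3$ | $2+\sqrt3$ |
| Linear (8) | $2$ | $(3+\sqrt5)/2$ | $(3+\sqrt5)/2$ |

For $n\ge3$, the controller of [1] therefore tolerates strictly faster growth than the linear controller.

*Example 3.* For $x^{(5)}=\dot x^4+u$ with controller (7), formula (10) gives

$$\gamma_1=\tfrac13,\qquad\gamma_2=\tfrac23,\qquad\gamma_3=-\tfrac1{12}.$$

The peaking interval alone would suggest a tracking radius that grows like $\varepsilon^{-1/3}$. The actual radius shrinks like $\varepsilon^{1/12}$. With the plant and observer at rest, a set-point step of height $\Lambda\varepsilon^{1/12}$ and suitable sign produces the state (20). The solution survives the peaking and then escapes at a time in $[t_0,1]$.

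## 6. Conclusion

For a known input gain, real observer poles and uncertainties bounded by sums of powers, the guaranteed tracking radius of two unsaturated extended-observer controllers has been determined up to constant factors. The resulting condition for semi-global tracking is necessary and sufficient over the class, including the boundary cases. It shows that surviving the observer peaking does not ensure stability.

The constants have not been optimized, and an individual uncertainty may allow a larger region than the worst one. The escape proof uses the positivity in Theorem 1, so complex observer poles and an uncertain input gain remain for future work.
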